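\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\conv}{conv}

\title{On Cardinality Constraints in the Transportation Problem\\ With Market Choice and Arbitrary Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Damc{\i}-Kurt, Dey and K\"u\c{c}\"ukyavuz proved that the polytope of the transportation problem with market choice stays integral under a cardinality constraint if no demand exceeds $2$. We extend their theorem to arbitrary demands $d_j$. Every point of the polytope that rejects at most $k$ markets is a convex combination of solutions that reject at most $k+\sum_j\max\{d_j-2,0\}$ markets, and this bound is best possible. The result holds when the supplies are given by any integral polymatroid, and it extends to simultaneous constraints on any number of groups of markets. We also determine, for every demand vector, exactly which exchanges of markets can occur along an edge of the polytope. The main tool is an adjacency inequality for matroid parity with blocks of arbitrary sizes.
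\end{abstract}

\section{Introduction and Main Result}

\subsection{Transportation With Market Choice and Polymatroid Supplies}

In the transportation problem with market choice (TPMC) of~\cite{DDK15}, a bipartite graph $G(V_1\cup V_2,E)$ joins a set $V_1$ of suppliers to a set $V_2$ of markets. Market $j$ has a positive integer demand $d_j$. It is either served in full ($z_j=0$) or rejected at a penalty $r_j$ ($z_j=1$). Shipping $x_e$ units along $e\in E$ costs $w_ex_e$. Let $\delta(v)$ be the set of edges at node $v$. For a vector $a$ and an index set $Y$, write $a(Y)=\sum_{i\in Y}a_i$, and let $\chi^Y$ be the incidence vector of $Y$. The problem is
\begin{align}
\min\quad & w^\top x+r^\top z \nonumber\\
\textup{s.t.}\quad & x(\delta(j))=d_j(1-z_j) \qquad \forall j\in V_2, \label{eq:demand}\\
& x\in P,\quad z\in\{0,1\}^{V_2}. \label{eq:supply}
\end{align}
In~\cite{DDK15}, each supplier $i$ has an integer capacity $s_i$, and $P=\{x\ge0 \mid x(\delta(i))\le s_i\ \forall i\in V_1\}$. We call such instances \emph{ordinary}. They are strongly NP-hard~\cite{DDK15}; see~\cite{AB} for approximation algorithms.

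In this note $P$ may be any \emph{integral polymatroid}. That is, $P=\{x\in\rr^E_+\mid x(Y)\le\rho(Y)\ \forall Y\subseteq E\}$, where $\rho$ is integer-valued, nondecreasing and submodular, and $\rho(\emptyset)=0$. In an ordinary instance, $\rho(Y)$ is the total capacity of the suppliers incident with $Y$.

Let $X$ be the set of solutions of \eqref{eq:demand}--\eqref{eq:supply}, and let $X_I$ be the finite set of its integral points. For fixed $z$, the feasible vectors $x$ form a face of the intersection of $P$ with the integral polymatroid $\{x\ge 0\mid x(\delta(j))\le d_j(1-z_j)\ \forall j\}$. The intersection of two integral polymatroids is an integral polytope~\cite{Edmonds}. Hence $\conv(X)=\conv(X_I)$.

\subsection{Demands in $\{1,2\}$ and the Matroid Parity Polytope}

For an integer $k$, put $X^k=\conv(X\cap\{z(V_2)\le k\})$. Damc{\i}-Kurt, Dey and K\"u\c{c}\"ukyavuz~\cite[Theorem 1]{DDK14} (see also~\cite{WDDK}) proved that
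\begin{equation}\label{eq:old}
X^k=\conv(X)\cap\{z(V_2)\le k\}
\end{equation}
for ordinary instances with all $d_j\le2$. They also showed that one market of demand $3$ can make \eqref{eq:old} false. The later results closest to theirs concern matroids, and they fit into our model as follows.

\begin{observation}[Matroid parity is a special case]\label{obs:parity}
Let the ground set of a matroid be partitioned into blocks. Create one market for each block, with demand equal to the size of the block and with one edge for each of its elements. Let $\rho$ be the rank function. Then $x_e=1-z_j$ for $e\in\delta(j)$ in every solution, so the solutions correspond to the families of blocks whose union is independent. Blocks of size $2$ give matroid parity. Blocks of size $D$ give matroid $D$-parity, which contains $D$-set packing and the intersection of $D$ matroids.
\end{observation}

Calvillo~\cite{Calvillo} related identities of the form \eqref{eq:old} to concavity of the optimal weight as a function of the cardinality. Matuschke, Skutella and Soto~\cite{MSS} established this concavity for several classes, including parity in strongly base orderable matroids. Recently, Hajiaghayi and Mittal~\cite[Lemma 9.3]{HM} proved an interpolation property that gives \eqref{eq:old} for parity in every matroid. Their proof uses the aggregation theorem of Kobayashi, Murota and Tanaka~\cite{KMT} for M-convex functions on jump systems. We therefore regard \eqref{eq:old} as known for demands at most $2$, even with polymatroid supplies. These results on parity concern blocks of size two and a single cardinality constraint.

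\subsection{Arbitrary Demands With Cardinality Constraints: Main Result}

We remove both restrictions. Besides the overall service level $z(V_2)$, we control the service levels $z(S)$ for a family $\cS$ of subsets of $V_2$, called \emph{groups}. The family may be empty, and its members may overlap. Let $c_j$ be the number of groups that contain market $j$, and define
\[
\Delta=\sum_{j\in V_2}\max\{d_j+c_j-2,\,0\}.
\]

\begin{theorem}\label{thm:main}
For every instance and every family $\cS$ of groups, each point of $\conv(X)$ is a convex combination of points of $X_I$, any two of which, $(x,z)$ and $(x',z')$, satisfy
\[
|z(V_2)-z'(V_2)|\le\Delta+1
\qquad\text{and}\qquad
|z(S)-z'(S)|\le\Delta+2\quad\forall S\in\cS .
\]
\end{theorem}

The theorem is proved in Section~\ref{sec:main}. If an integer random variable has mean at most an integer $k$ and sometimes exceeds $k$, then it is sometimes at most $k-1$. This gives the following corollary.

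\begin{corollary}\label{cor:main}
For all integers $k$ and $k_S$ $(S\in\cS)$,
\begin{multline*}
\conv(X)\cap\{z(V_2)\le k,\ z(S)\le k_S\ \forall S\in\cS\}\\
\subseteq\ \conv\big(X\cap\{z(V_2)\le k+\Delta,\ z(S)\le k_S+\Delta+1\ \forall S\in\cS\}\big).
\end{multline*}
In particular, with $\cS=\emptyset$ and $\Delta=\sum_j\max\{d_j-2,0\}$,
\begin{equation}\label{eq:new}
X^k\ \subseteq\ \conv(X)\cap\{z(V_2)\le k\}\ \subseteq\ X^{k+\Delta}.
\end{equation}
\end{corollary}

The same reasoning applies to lower bounds and to equations. When all $d_j\le2$, \eqref{eq:new} is exactly \eqref{eq:old}. Even for these demands Theorem~\ref{thm:main} says more, because disjoint groups of unit-demand markets leave $\Delta=0$. Thus the overall constraint can be met exactly while the constraints on any number of such groups are each violated by at most one.

Our method also determines the exchanges of markets that are possible along an edge of $\conv(X)$. Call a pair $(A,B)$ of disjoint sets of markets \emph{linked} if
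\[
|A|+|B|\le 1+\min\{d(A),d(B)\}.
\]

\begin{theorem}\label{thm:edges}
\textup{(a)} Take two adjacent vertices of $\conv(X)$ in any instance. Let $A$ be the set of markets served only by the first, and $B$ the set served only by the second. Then $(A,B)$ is linked.

\textup{(b)} Let $V_2$ and $d$ be given, and let $(A,B)\neq(\emptyset,\emptyset)$ be linked. There is an ordinary instance with these demands, and with all $s_i=1$, in which two adjacent vertices of $\conv(X)$ serve exactly $A$ and exactly $B$.
\end{theorem}

The proof is in Section~\ref{sec:edges}. By Observation~\ref{obs:parity}, adjacent vertices $I,I'$ of any matroid $D$-parity polytope satisfy $|I'\setminus I|\le(D-1)|I\setminus I'|+1$. For set packing this follows from Chv\'atal's adjacency criterion~\cite{Chvatal}, and for $D=2$ it follows from~\cite{HM}. We know of no earlier proof for general matroids and $D\ge3$.

Theorem~\ref{thm:edges} has three further consequences, which are proved in Appendix A.

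\begin{enumerate}
\item \emph{Arbitrary side constraints.} We obtain the exact worst-case violation for every demand vector and every integer constraint on $z$. This identifies all constraints that can replace $z(V_2)\le k$ in \eqref{eq:old}.

\begin{corollary}\label{cor:side}
Fix $V_2$, $d$ and a nonzero $a\in\zz^{V_2}$. Let $\gamma=\max\{a(B)-a(A)\mid (A,B)\text{ linked}\}$. Then $\gamma-1$ is the least integer $\theta$ such that
\[
\conv(X)\cap\{a^\top z\le k\}\subseteq\conv(X\cap\{a^\top z\le k+\theta\})
\]
for all instances with demands $d$ and all $k\in\zz$. Moreover, $\gamma=1$ if and only if $a=\pm\chi^S$ for a set $S$ of one of the following kinds:
\begin{enumerate}
\item[(i)] $|S|=1$;
\item[(ii)] $|S|\le3$, and all markets outside $S$ have demand $1$;
\item[(iii)] all markets in $S$ have demand at most $2$, and all markets outside $S$ have demand $1$.
\end{enumerate}
\end{corollary}

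\item \emph{Bounded demands.} If many demands exceed $2$, then $\Delta$ is large. There is also a multiplicative bound, which depends only on the largest demand and loses nothing when that demand is $2$.

\begin{corollary}\label{cor:mult}
Let $D\ge2$ and $q\ge 0$ be integers, and let all $d_j\le D$. Every point of $\conv(X)$ with $\sum_j(1-z_j)\ge q$ is a convex combination of solutions that each serve at least $q/(D-1)$ markets. This is best possible whenever $D-1$ divides $q$.
\end{corollary}

\item \emph{Nested service levels.} A family of sets is \emph{laminar} if any two of its members are disjoint or nested.

\begin{corollary}\label{cor:half}
Let all $d_j\le2$. Let $\mathcal L$ be a laminar family of subsets of $V_2$, each containing all or none of the markets of demand $2$. If integer lower and upper bounds on $z(S)$, $S\in\mathcal L$, are added to $\conv(X)$, then every vertex of the resulting polytope is half-integral.
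\end{corollary}
\end{enumerate}

It remains to ask whether the constants in Theorem~\ref{thm:main} can be lowered. They cannot, for any value of $\Delta$.

\begin{example}\label{ex:tight}
Let $h\ge0$ be an integer. One supplier of capacity $h+2$ is joined to one market of demand $h+2$ and to a set $S$ of $h+2$ markets of demand $1$. Then $\Delta=h$, both for $\cS=\emptyset$ and for $\cS=\{S\}$. Exactly two solutions exhaust the supplier, so they span an edge of $\conv(X)$. Their values of $(z(V_2),z(S))$ are $(1,0)$ and $(h+2,h+2)$. Every decomposition of an interior point of this edge uses both of them. Hence both bounds of Theorem~\ref{thm:main} are attained. The choices $k=2$ and, separately, $k_S=1$ show the same for Corollary~\ref{cor:main}. For $h=0$, the constraint $z(S)\le1$ creates a fractional vertex, so Corollary~\ref{cor:half} cannot be strengthened to integrality.
\end{example}

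\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The proof of \eqref{eq:old} in~\cite{DDK14} compares two solutions through a conflict graph, whose edges record shared units of supply. A connected graph on $n$ nodes has at least $n-1$ edges, and for ordinary instances this count is what lies behind the definition of a linked pair. With polymatroid supplies, feasibility is not determined by pairwise conflicts, and no such graph is available. We show that the count nevertheless holds in every matroid. We write $\oplus$ for symmetric difference and identify sets with their incidence vectors.

\begin{definition}[Surplus]
Let $F,F'$ be bases of a matroid, and let $\Pi$ be a partition of $F\oplus F'$ into nonempty \emph{blocks}. Let $\cB(F,\Pi)$ be the family of bases of the form $F\oplus U$, where $U$ is a possibly empty union of blocks. Let $K(F,\Pi)=\conv(\cB(F,\Pi))$. The \emph{surplus} of $\Pi$ is the integer
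\[
\sigma(\Pi)=|\Pi|-\tfrac12|F\oplus F'|=\tfrac12\sum_{Q\in\Pi}(2-|Q|).
\]
\end{definition}

Note that $\cB(F,\Pi)=\cB(F',\Pi)$, and that all members of this family are vertices of $K(F,\Pi)$. We use Brualdi's symmetric exchange theorem~\cite{Brualdi}: for bases $F,F'$ and $a\in F\oplus F'$, there is $b\in (F\oplus F')\setminus\{a\}$ such that $F\oplus\{a,b\}$ and $F'\oplus\{a,b\}$ are both bases.

\begin{proposition}\label{prop:key}
If $F$ and $F'$ are adjacent vertices of $K(F,\Pi)$, then $\sigma(\Pi)\le1$.
\end{proposition}

\begin{proof}
Take a counterexample with $|F\oplus F'|$ minimum, and write $\cB=\cB(F,\Pi)$. Since $\sigma(\Pi)\ge2$, there are at least three blocks, and some block is a singleton $\{a\}$. Choose $b$ by symmetric exchange, and let $Q$ be the block containing $b$. If $Q=\{b\}$, then $F\oplus\{a,b\}$ and $F'\oplus\{a,b\}$ belong to $\cB\setminus\{F,F'\}$ and have the same midpoint as $F$ and $F'$. This contradicts adjacency. Hence $|Q|\ge2$.

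Let $\cH$ be the family of bases of the form $F\oplus(\{b\}\cup U)$, where $U$ is a union of blocks other than $Q$. It contains $F\oplus\{a,b\}$, so it is nonempty.

The weight vectors $\omega$ for which the lightest members of $\cB$ are exactly $F$ and $F'$ form a nonempty, relatively open subset of the hyperplane $\omega(F)=\omega(F')$. The difference of two distinct members of $\cH$ is nonzero and vanishes on $Q$, so it is not a multiple of $\chi^F-\chi^{F'}$. We may therefore choose $\omega$ in this open set so that the members of $\cH$ have distinct weights. Let $H=F\oplus(\{b\}\cup U_0)$ be the lightest member of $\cH$.

Let $\Pi_1$ consist of $\{b\}$ and the blocks contained in $U_0$. Let $\Pi_2$ consist of $Q\setminus\{b\}$ and the blocks disjoint from $Q\cup U_0$. These are partitions of $F\oplus H$ and of $F'\oplus H$, respectively. The latter two sets are nonempty and partition $F\oplus F'$. Since $|\Pi_1|+|\Pi_2|=|\Pi|+1$,
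\begin{equation}\label{eq:split}
\sigma(\Pi_1)+\sigma(\Pi_2)=\sigma(\Pi)+1\ge3 .
\end{equation}

We claim that $F$ and $H$ are adjacent in $K(F,\Pi_1)$. The members of $\cB(F,\Pi_1)$ fall into two classes.
\begin{enumerate}
\item Those that agree with $F$ on $b$ belong to $\cB\setminus\{F'\}$. The unique lightest of them is $F$.
\item Those that differ from $F$ on $b$ belong to $\cH$. The unique lightest of them is $H$.
\end{enumerate}
Changing $\omega_b$ adds a constant to all weights in one class and leaves the other class unchanged. We can thus make $F$ and $H$ equally heavy, and then they are the only lightest members of $\cB(F,\Pi_1)$. This proves the claim.

Likewise, $F'$ and $H$ are adjacent in $K(F',\Pi_2)$. Indeed, a member of $\cB(F',\Pi_2)$ either agrees with $F'$ on all of $Q\setminus\{b\}$ and belongs to $\cB\setminus\{F\}$, or differs from $F'$ on all of $Q\setminus\{b\}$ and belongs to $\cH$. The unique lightest members of these two classes are $F'$ and $H$. We make them equally heavy by changing the weight of one element of $Q\setminus\{b\}$.

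By minimality of the counterexample, $\sigma(\Pi_1)\le1$ and $\sigma(\Pi_2)\le1$. This contradicts \eqref{eq:split}.
\end{proof}

Next we encode two solutions as bases. Fix $p=(x,z)$ and $p'=(x',z')$ in $X_I$. Let $A$ be the set of markets served only by $p$, and $B$ the set served only by $p'$. Name the two solutions so that $d(A)\le d(B)$.

Replace each $e\in E$ by $\rho(\{e\})$ numbered copies. For a set $I$ of copies, let $x^I\in\zz^E_+$ count the copies of each edge in $I$. The sets $I$ with $x^I\in P$ are the independent sets of a matroid (Helgason~\cite{Helgason}; see also~\cite[Chapter 44]{Schrijver}). Let $I$ consist of the first $x_e$ copies of each edge $e$, and let $I'$ consist of the first $x'_e$ copies. Then $|I'|-|I|=d(B)-d(A)$. Add a set $T$ of $d(B)-d(A)$ new coloops to the matroid, and truncate the result to rank $|I'|$. Now
\[
F=I\cup T\qquad\text{and}\qquad F'=I'
\]
are bases. We form a partition $\Pi^0$ of $F\oplus F'$ with three kinds of blocks.
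\begin{enumerate}
\item For $j\in A\cup B$, the $d_j$ copies of edges of $\delta(j)$ in $I\oplus I'$ form a block $Q_j$.
\item If both solutions serve $j$, then $I\setminus I'$ and $I'\setminus I$ contain equally many copies of edges of $\delta(j)$. Split these copies into blocks of size two, each with one element from either side. These blocks play the role of the partial nodes of~\cite{DDK14}.
\item Each element of $T$ is a block by itself.
\end{enumerate}
For $H\in\cB(F,\Pi^0)$, define $\pi(H)=(x^H,z^H)$ by $x^H=x^{H\setminus T}$ and $z^H_j=1-x^H(\delta(j))/d_j$. This is an affine function of $\chi^H$, and $\pi(F)=p$, $\pi(F')=p'$.

\begin{claim}\label{cl:lift}
For every $H\in\cB(F,\Pi^0)$ we have $\pi(H)\in X_I$. Also $z^H_j\ne z_j$ if and only if $j\in A\cup B$ and $Q_j\subseteq F\oplus H$.
\end{claim}

\begin{proof}
The set $H\setminus T$ is independent, so $x^H\in P$. Exchanging $Q_j$ switches the amount delivered to $j$ between $0$ and $d_j$. Exchanging a block of the second or third kind does not change the amount delivered to any market.
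\end{proof}

We now take the groups into account. For each $S\in\cS$, choose $\min\{|S\cap A|,|S\cap B|\}$ disjoint pairs, each consisting of a market in $S\cap A$ and a market in $S\cap B$. Call them the \emph{$S$-pairs}. Merge the blocks containing $Q_j$ and $Q_{j'}$ whenever $\{j,j'\}$ is an $S$-pair for some $S$. Let $\Pi$ be the resulting partition, and put $K=K(F,\Pi)$. Since $\cB(F,\Pi)\subseteq\cB(F,\Pi^0)$, Claim~\ref{cl:lift} applies to all vertices of $K$.

\begin{claim}\label{cl:between}
For every vertex $H$ of $K$ and every $S\in\cS$, the number $z^H(S)$ lies in the closed interval with endpoints $z(S)$ and $z'(S)$.
\end{claim}

\begin{proof}
Every $S$-pair $\{j,j'\}$ has $z^H_j+z^H_{j'}=1$. The other markets of $S\cap(A\cup B)$ lie all in $A$ or all in $B$, so switching any of them moves $z(S)$ in the same direction. Switching all of them gives $z'(S)$.
\end{proof}

\begin{claim}\label{cl:jump}
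If $H,H'$ are adjacent vertices of $K$, then $|z^{H'}(V_2)-z^H(V_2)|\le\Delta+1$, and $|z^{H'}(S)-z^H(S)|\le\Delta+2$ for all $S\in\cS$.
\end{claim}

\begin{proof}
The blocks of $\Pi$ contained in $H\oplus H'$ form a partition $\Pi'$ of that set. Since $\cB(H,\Pi')\subseteq\cB(F,\Pi)$, the vertices $H$ and $H'$ are also adjacent in $K(H,\Pi')$. Thus $\sigma(\Pi')\le1$ by Proposition~\ref{prop:key}.

Let $\varepsilon=z^{H'}-z^H\in\{0,\pm1\}^{V_2}$. Its support is $J=\{j\in A\cup B\mid Q_j\subseteq H\oplus H'\}$. Put $t=|T\cap(H\oplus H')|$ and $\ell_j=d_j+c_j-2$. Each $S$-pair lies inside $J$ or is disjoint from $J$. Let $m_S$ be the number of $S$-pairs inside $J$, and let $u_S=|S\cap J|-2m_S$. Put $m=\sum_S m_S$ and $u=\sum_S u_S$, so that $c(J)=2m+u$.

After merging, the sets $Q_j$ with $j\in J$ form at least $|J|-m$ blocks, of total size $d(J)$. The other blocks of $\Pi'$ are $t$ singletons and some blocks of size two. Therefore
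\[
2\ \ge\ 2\sigma(\Pi')\ \ge\ 2(|J|-m)-d(J)+t\ =\ t+u-\ell(J),
\]
that is,
\begin{equation}\label{eq:count}
t+u\le 2+\ell(J).
\end{equation}

The two markets of an $S$-pair have opposite values of $\varepsilon$. Hence $|\varepsilon(S)|\le u_S$, which is at most $\Delta+2$ by \eqref{eq:count}. It also follows that $|\sum_jc_j\varepsilon_j|=|\sum_S\varepsilon(S)|\le u$. Since $|H|=|H'|$, we have
\[
\Big|\sum_jd_j\varepsilon_j\Big|=\big|\,|H\setminus T|-|H'\setminus T|\,\big|\le t .
\]
Using $2=d_j+c_j-\ell_j$ and then \eqref{eq:count}, we obtain
\[
2|\varepsilon(V_2)|\ \le\ t+u+\sum_{j\in J}|\ell_j|\ \le\ 2+\sum_{j\in J}(\ell_j+|\ell_j|)\ \le\ 2+2\Delta. \qedhere
\]
\end{proof}

The next step is the standard passage from edges to hyperplane sections, used also in~\cite{DDK14}. We state it in terms of variance so that it can be applied to several constraints together.

\begin{claim}\label{cl:variance}
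Let $(R,g)$ be either $(V_2,\Delta+1)$ or $(S,\Delta+2)$ with $S\in\cS$. There is a random point $(\tilde x,\tilde z)$ of $X_I$ with mean $(p+p')/2$ such that
\begin{enumerate}
\item for every $S\in\cS$, the value $\tilde z(S)$ always lies between $z(S)$ and $z'(S)$, and
\item the variance of $\tilde z(R)$ is at most $g^2/4$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $f$ be the affine function on $K$ with $f(H)=z^H(R)$ at the vertices. Let $v$ be the midpoint of $F$ and $F'$. Write $v$ as a convex combination of vertices of $K\cap\{f=f(v)\}$. Each of these is a vertex of $K$ or lies on an edge of $K$. By Claim~\ref{cl:jump}, each is therefore the mean of a random vertex of $K$ whose $f$-value has mean $f(v)$ and ranges over an interval of length at most $g$. The variance of this value is at most $g^2/4$.

Mix these distributions. Because they all have the same mean of $f$, we get a random vertex $\tilde H$ with mean $v$ such that $f(\tilde H)$ has variance at most $g^2/4$. By Claims~\ref{cl:lift} and~\ref{cl:between}, the point $\pi(\tilde H)$ has the required properties.
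\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y\in\conv(X)$. The probability distributions on $X_I$ with mean $y$ form a nonempty compact set.

Suppose that the support of such a distribution contains points $p=(x,z)$ and $p'=(x',z')$ with $|z(R)-z'(R)|>g$, where $(R,g)$ is as in Claim~\ref{cl:variance}. Remove a small mass $\eta>0$ from each of $p$ and $p'$, and redistribute the mass $2\eta$ according to that claim. This \emph{replacement} preserves the mean. Under the uniform distribution on $\{p,p'\}$, the number of rejected markets in a set $Y$ has variance $(z(Y)-z'(Y))^2/4$. No random variable confined between $z(Y)$ and $z'(Y)$ has larger variance. Hence the replacement does not increase the second moment of the number of rejected markets in any group, and it strictly decreases that second moment for $R$.

First choose a distribution with mean $y$ that minimizes $\sum_{S\in\cS}\mathbb E[z(S)^2]$. It admits no replacement with $(R,g)=(S,\Delta+2)$. So for each $S\in\cS$, the values $z(S)$ on its support lie in an interval $W_S$ of length at most $\Delta+2$.

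Next consider the distributions with mean $y$ that are supported on
\[
\{(x,z)\in X_I\mid z(S)\in W_S\ \forall S\in\cS\}.
\]
They form a nonempty compact set, and by the first property in Claim~\ref{cl:variance} this set is closed under replacements. Choose a member that minimizes $\mathbb E[z(V_2)^2]$. It admits no replacement with $(R,g)=(V_2,\Delta+1)$, so it is the required convex combination.
\end{proof}

\section{Proof of Theorem~\ref{thm:edges}}\label{sec:edges}

\begin{proof}[Proof of part (a)]
Let $p=(x,z)$ and $p'=(x',z')$ be the two vertices; both are in $X_I$. We may assume that $z\ne z'$ and $d(A)\le d(B)$. Construct $F$, $F'$, $\Pi^0$ and $\pi$ as in Section~\ref{sec:main}.

The affine map $\pi$ sends $K(F,\Pi^0)$ into $\conv(X)$. So the points of $K(F,\Pi^0)$ that it sends into the edge $[p,p']$ form a face. Let $H$ be a vertex of this face. Since $z^H$ is a $0/1$ vector and $z\ne z'$, we have $\pi(H)\in\{p,p'\}$. For each $e\in E$, the copies of $e$ in $I\oplus I'$ lie all in $I$ or all in $I'$. Hence $x^H=x$ forces $H\setminus T=I$, and then $|H|=|F|$ forces $H=F$. In the same way, $x^H=x'$ forces $H=F'$.

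Thus $F$ and $F'$ are adjacent in $K(F,\Pi^0)$, and Proposition~\ref{prop:key} gives
\[
1\ \ge\ \sigma(\Pi^0)=\tfrac12\Big(\sum_{j\in A\cup B}(2-d_j)+d(B)-d(A)\Big)=|A|+|B|-d(A). \qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Let $n=|A|+|B|$. We first find a tree with colour classes $A$ and $B$ in which each node $j$ has degree at most $d_j$. For $n=1$, take a single node. For $n\ge2$, we have $d(A),d(B)\ge n-1$, so both sets are nonempty. We can then choose integers $1\le t_j\le d_j$ with $t(A)=t(B)=n-1$.

A tree with colour classes $A,B$ and degrees $t_j$ exists by induction on $n$. The case $n=2$ is a single edge. Let $n\ge3$ and, by symmetry, $|A|\ge|B|$. Then $t(A)<2|A|$ and $t(B)>|B|$, so there are $i\in A$ with $t_i=1$ and $j\in B$ with $t_j\ge2$. Delete $i$, decrease $t_j$ by one, apply induction, and attach $i$ to $j$.

For each edge of the tree, create a supplier of capacity $1$ joined to its two ends. Then give each market $j\in V_2$ private suppliers of capacity $1$ until it has exactly $d_j$ neighbours. Serving a market now exhausts all of its neighbours, so $z$ determines $x$.

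Consider the face of $\conv(X)$ on which all markets outside $A\cup B$ are rejected and all suppliers of tree edges are exhausted. A solution on this face serves exactly one end of every tree edge. Since the tree is connected, the face contains just two solutions, which serve exactly $A$ and exactly $B$. It is therefore an edge.
\end{proof}

\section*{Appendix A}

We derive Corollaries~\ref{cor:side}--\ref{cor:half} from Theorem~\ref{thm:edges}. Every linked pair satisfies
\begin{equation}\label{eq:linked}
|B|\le1+\sum_{j\in A}(d_j-1).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:side}]
The pairs $(\emptyset,\{j\})$ and $(\{j\},\emptyset)$ are linked, so $\gamma\ge\max_j|a_j|\ge1$. By Theorem~\ref{thm:edges}(a), $a^\top z$ changes by at most $\gamma$ along any edge of $\conv(X)$. A vertex of $\conv(X)\cap\{a^\top z\le k\}$ that is not a vertex of $\conv(X)$ lies on such an edge, one of whose ends has $a^\top z\le k-1$. Both ends then have $a^\top z\le k+\gamma-1$. So $\theta=\gamma-1$ is valid.

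Conversely, Theorem~\ref{thm:edges}(b) gives an edge whose ends have values $\alpha$ and $\alpha+\gamma$, for some integer $\alpha$. Put $k=\alpha+1$. Every decomposition of the point of this edge with $a^\top z=k$ uses the end of value $k+\gamma-1$. So no smaller $\theta$ is valid.

Now suppose $\gamma=1$. Then $|a_j|\le1$ for all $j$. Every pair $(\{i\},\{j\})$ with $i\neq j$ is linked, so no two entries of $a$ have opposite signs. Thus $a=\pm\chi^S$, and by symmetry we take $a=\chi^S$. Assume $|S|\ge2$. If some $j\notin S$ has $d_j\ge2$, take $A=\{j\}$ and let $B$ consist of two markets of $S$. If $|S|\ge4$ and some $j\in S$ has $d_j\ge3$, take $A=\{j\}$ and let $B$ consist of three other markets of $S$. In both cases $(A,B)$ is linked and $a(B)-a(A)=2$, a contradiction. Hence (ii) or (iii) holds.

For the other direction, case (i) is immediate. In cases (ii) and (iii), inequality \eqref{eq:linked} gives
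\[
|B\cap S|-|A\cap S|\le1+\sum_{j\in A\cap S}(d_j-2).
\]
The right-hand side is at most $1$ in case (iii), and also whenever $A\cap S=\emptyset$. If $A\cap S\ne\emptyset$ and $|S|\le3$, then the left-hand side is at most $2-1=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mult}]
It suffices to decompose a vertex of $\conv(X)\cap\{\sum_j(1-z_j)\ge q\}$ that is not a vertex of $\conv(X)$. Such a point lies on an edge whose ends serve $\alpha\le q-1$ and $\beta\ge q+1$ markets. Let $A$ and $B$ be the sets served only by the first and only by the second end. By \eqref{eq:linked},
\[
q+1\le\beta=\alpha-|A|+|B|\le\alpha+1+(D-2)|A|\le1+(D-1)\alpha .
\]
Hence $\alpha\ge q/(D-1)$.

For sharpness, let $q=(D-1)\alpha$. Let $A$ consist of $\alpha$ markets of demand $D$, and let $B$ consist of $q+1$ markets of demand $2$. Then $|A|+|B|=1+d(A)\le1+d(B)$, so the pair is linked. On the edge given by Theorem~\ref{thm:edges}(b), the point with $\sum_j(1-z_j)=q$ cannot be decomposed without the end that serves $\alpha$ markets.
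\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
We use a known property of incidence matrices of bidirected graphs (see~\cite{AK}): if $C$ is a nonsingular integer matrix whose columns have $\ell_1$-norm at most $2$, then $2C^{-1}$ is integral. For a short proof, suppose that $C^\top\mu$ is integral. Each row of $C^\top$ says that some $\mu_i$, $2\mu_i$ or $\mu_i\pm\mu_j$ is an integer. Hence the vector $(\sin 2\pi\mu_i)_i$ lies in the kernel of $C^\top$. It is therefore zero, and $2\mu$ is integral.

Let $y$ be a vertex of the constrained polytope, and let $\Phi$ be the smallest face of $\conv(X)$ that contains it. We may assume $m=\dim\Phi\ge1$. The bounds that are tight at $y$ determine $y$ within the affine hull of $\Phi$. From each tight set remove the tight sets properly contained in it. By laminarity, this gives an equivalent system $z(U_i)=b_i$, $i=1,\dots,h$, with integers $b_i$ and disjoint sets $U_i$. Each $U_i$ contains all or none of the markets of demand $2$.

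If no $U_i$ contains a market of demand $2$, put $\varphi_i(x,z)=z(U_i)$ for all $i$. Otherwise let $U_1$ be the set that contains these markets, and put
\[
\varphi_1(x,z)=2z(U_1)+\sum_{i\ge2}z(U_i),\qquad \varphi_i(x,z)=z(U_i)\quad(i\ge2).
\]
In both cases the linear map $\varphi$ has integer coefficients and is injective on the affine hull of $\Phi$, and $\varphi(y)$ is integral.

Let $g$ be the difference of two adjacent vertices of $\conv(X)$. Let $\varepsilon$ be its $z$-part and $(A,B)$ the corresponding linked pair. Let $u$ be the number of unit-demand markets in $A\cup B$, and let $t=|d(A)-d(B)|=|d^\top\varepsilon|$. Since
\[
2\min\{d(A),d(B)\}=2(|A|+|B|)-u-t,
\]
being linked means that $u+t\le2$. In the first case above, $\|\varphi(g)\|_1\le u$. In the second case, let $U$ be the set of unit-demand markets in $U_1$, and let $U'$ be the set of markets in no $U_i$. Then
\[
\varphi_1(g)=d^\top\varepsilon+\varepsilon(U)-\varepsilon(U').
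\]
The sets $U,U',U_2,\dots,U_h$ are disjoint and consist of unit-demand markets, so $\|\varphi(g)\|_1\le t+u$. Thus $\|\varphi(g)\|_1\le2$ in both cases.

Choose a vertex $v$ of $\Phi$ and adjacent vertices $v+g_1,\dots,v+g_m$ of $\Phi$ with $g_1,\dots,g_m$ linearly independent. Write $y=v+\sum_i\lambda_ig_i$. The columns $\varphi(g_1),\dots,\varphi(g_m)$ are linearly independent, and $\sum_i\lambda_i\varphi(g_i)=\varphi(y)-\varphi(v)$ is integral. Keeping $m$ independent rows gives a matrix $C$ as in the first paragraph, with $C\lambda$ integral. Hence $2\lambda$ is integral. Since $v$ and the $g_i$ are integral, so is $2y$.
\end{proof}

\end{document}
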